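# When Are Identical Customers the Worst Case in a Transitory Queue?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the general $\Delta_{(i)}$ traffic model of Honnappa, Jain and Ward, $n$ customers draw their arrival times independently, each from a personal distribution. We ask whether the i.i.d. population is the most congested of all populations with the same average distribution. We settle this for first-come-first-served queues with $s$ identical servers, compactly supported arrival laws, and i.i.d. positive service times of finite variance. The i.i.d. population maximizes the mean waiting time, for every $n$ and every average distribution, if and only if $s=1$ or the service law is exponential, geometric or deterministic. In these cases it also maximizes the queue length at each time in the increasing convex order. For every other service law and every $s\ge2$, we construct populations of all sufficiently large sizes that wait strictly longer on average than their i.i.d. counterparts. Under population acceleration the excess mean wait per customer is always at most $o(n^{-1/2})$, which is below the diffusion scale.

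*MSC subject classification:* Primary 60K25, 60E15; secondary 60K05, 90B22.

## 1. Introduction

Hoeffding proved in 1956 [10] that the number of successes in independent trials with a given mean is most variable when the trials are identical. In an infinite-server system with independent customers, the number present at a given time is such a count. Differences in the customers' arrival habits can therefore only reduce its variability. With finitely many servers the customers delay each other, and this argument no longer applies.

Honnappa, Jain and Ward [11] introduced a model in which the comparison is natural. In their *general $\Delta_{(i)}$ model*, customer $i$ arrives at an independent time with law $F_i$. Appointment systems with unpunctual customers are a special case. The fluid limit depends only on the average law $\bar F$, and they propose the i.i.d. model as canonical for transitory queues. An analyst who has only a histogram of arrival times would also use the i.i.d. model with law $\bar F$. We ask: **is that choice conservative?**

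The limit theory suggests that it is. The Gaussian arrival limit of the i.i.d. model has the law of the heterogeneous limit plus independent centered noise, as is classical for empirical processes [20, Ch. 25]. The limiting queue length in [11] is a convex functional of that limit. Neither observation depends on the number of servers or on the service law.

The exact answer depends on both. Call a service law *memoryless* if it is exponential, or geometric on a lattice $\{h,2h,\dots\}$, with deterministic service included. Under the assumptions in the abstract, we prove the following.

(i) *One server, or memoryless service.* The i.i.d. population maximizes the expectation of every nondecreasing convex function of the queue length, at every time and for every population size. Making any two customers more alike cannot reduce this expectation.

(ii) *Several servers and any other service law.* The comparison fails even for the mean waiting time. It fails for all large population sizes, with smooth arrival densities, and with only two customers departing from the average law.

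(iii) *The size of the failure.* The excess mean wait per customer is at most $o(\sqrt n)$ mean service times, uniformly over populations. It is bounded if service times are bounded.

Part (ii) is the main contribution. Together with (i), it characterizes the memoryless laws by a queueing inequality. We show that the interaction of two early customers ahead of a batch has a generating function containing a perfect square. If the i.i.d. population were always worst, the exponential growth rate of this function would be continuous in the generating variable. For every service law with memory, we find a perturbation that lowers the growth rate at an isolated value of that variable.

### Literature Review

The i.i.d. model goes back to Newell [15] and Louchard [13]. Its scaling limits are developed in [12] and [3]. Haviv and Ravner [9] survey its role in arrival timing games. We have not found in this literature an exact comparison of populations that share an average law.

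The reduction of Hoeffding-type inequalities to the positive definiteness of a kernel is due to Bickel and van Zwet [4]; see also [2, Ch. 7]. Lemma 1 below is a version of their principle. In several dimensions convexity alone does not suffice, so the kernel has to be examined for each functional. The single-server kernel that we compute is closely related to the multimodularity of Hajek [8] and of Altman, Gaujal and Hordijk [1].

The nearest queueing comparisons concern Ross's conjectures [17] on random Poisson arrival rates. Rolski [16] proved the first conjecture for a single server. Chang, Chao and Pinedo [6] and Meester and Shanthikumar [14] obtained orderings for single-server and exponential systems. Shmalo [19] recently gave counterexamples to the second conjecture. That variability and convexity results can fail with several servers is known from particular examples of Wolff [23], Ross [17] and Weber [22]. For our comparison, we determine every pair of a server count and a finite-variance service law for which it holds.

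Section 2 sets up the model and states the classification. Section 3 proves (i), and Section 4 proves (ii) and (iii). Section 5 lists open questions. Three technical lemmas are proved in the Appendix.

## 2. The Transitory Queueing Model

There are $s<\infty$ identical servers and an infinite buffer, and the system starts empty. Service is first-come-first-served, non-idling and non-preemptive. The service times $\nu_1,\nu_2,\dots$ are i.i.d. with law $G$ and independent of the arrivals. Throughout,
$$\mathbb P(\nu>0)=1,\qquad \mathbb E\nu=1/\mu,\qquad \mathbb E\nu^2<\infty .$$
Let $G^c(u):=\mathbb P(\nu>u)$, $V_k:=\nu_1+\dots+\nu_k$ and $S(u):=\max\{k\ge0:V_k\le u\}$.

A *population* is a vector $\mathbf F=(F_1,\dots,F_n)$ of compactly supported probability laws on $\mathbb R$. Customer $i$ arrives at time $T_i\sim F_i$, independently of the others. The *i.i.d. counterpart* of $\mathbf F$ is
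$$\bar{\mathbf F}:=(\bar F,\dots,\bar F),\qquad \bar F:=\frac1n\sum_{i=1}^nF_i .$$
Let $Q(t)$ be the number of customers present, including those in service, and let $W(t)$ be the total unfinished work. Both are right-continuous. The expected total time spent waiting for service is
$$C[\mathbf F]:=\int_{\mathbb R}\mathbb E_{\mathbf F}(Q(u)-s)_+\,du. \tag{1}$$

A customer with wait $\omega$ and service time $\nu$ contributes $\nu\omega+\nu^2/2$ to $\int W$, and $\nu$ is independent of $\omega$. This gives Brumelle's identity [5]:
$$\mathbb E_{\mathbf F}\int_{\mathbb R}W(u)\,du=\frac{C[\mathbf F]}{\mu}+\frac n2\,\mathbb E\nu^2. \tag{2}$$

**Definition 1.** $G$ is *memoryless* if it is exponential, or if $\mathbb P(\nu=kh)=p(1-p)^{k-1}$, $k\ge1$, for some $h>0$ and $p\in(0,1]$.

**Theorem 1 (Classification).** *For given $s$ and $G$, the following are equivalent.*

*(a) Either $s=1$ or $G$ is memoryless.*

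*(b) $\mathbb E_{\mathbf F}\,\phi(Q(t))\le\mathbb E_{\bar{\mathbf F}}\,\phi(Q(t))$ for every population $\mathbf F$, every $t$ and every nondecreasing convex $\phi$.*

*(c) $C[\mathbf F]\le C[\bar{\mathbf F}]$ for every population $\mathbf F$.*

By (1), (b) implies (c). Theorem 2 below shows that (a) implies (b), and Theorem 3 shows that (c) implies (a).

**Remark.** Our servers are always available. In [11] they open at time $0$ and customers may queue earlier. Theorem 1 holds in that setting too. Replacing $T_i$ by $T_i\vee0$ commutes with averaging and leaves $Q(t)$ unchanged for $t\ge0$. For $t<0$, (b) is Hoeffding's inequality. The counterexamples can be translated to positive times.

### A Two-Server Example

A small computation shows what can go wrong. Let $s=2$, and let $\nu$ be $1$ or $2$ with equal probability. Customers 3 and 4 arrive at time $2$. Customers 1 and 2 arrive at times $x,y\in\{0,1,2\}$ and win ties. If they have $r_1$ and $r_2$ units of work left at time $2$, the total wait is $r_1+r_2-(|r_1-r_2|-\nu_3)_+$. Its expectation, indexed by $(x,y)$, is
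$$\frac18\begin{pmatrix}0&4&10\\4&8&15\\10&15&24\end{pmatrix}.$$
With $F_1=\delta_1$ and $F_2=\frac34\delta_0+\frac14\delta_2$, the expected total wait is $108/128$. If both customers use $(F_1+F_2)/2$, it drops to $107/128$.

This example averages only two of the four customers, for one service law. Section 4 treats the full i.i.d. counterpart and every law with memory.

### Notation

A *configuration* $\eta$ is a finite sum of unit masses on $\mathbb R$, read as a list of arrival times. For deterministic arrivals $\eta$, put
$$L_u(\eta):=\mathbb E(Q(u)-s)_+,\qquad w_t(\eta):=\mathbb EW(t),\qquad C(\eta):=\int L_u(\eta)\,du .$$
Every function $f$ of configurations used below is measurable and is bounded on configurations of each fixed size. For finite signed measures $\rho_i$, define the symmetric multilinear form
$$f[\rho_1,\dots,\rho_n]:=\int f(\delta_{x_1}+\dots+\delta_{x_n})\,\rho_1(dx_1)\cdots\rho_n(dx_n).$$
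This agrees with (1) when $f=C$. The interaction of two additional customers is measured by
$$\Gamma f(\eta;\rho):=\iint\big[f(\eta+\delta_x+\delta_y)-f(\eta+\delta_x)-f(\eta+\delta_y)+f(\eta)\big]\rho(dx)\rho(dy).$$
We write $\|\rho\|$ for the total variation norm and $\hat D(\zeta):=\int_0^\infty e^{-\zeta u}D(u)\,du$ for a Laplace transform. Finally, $e_n:=\mathbb E\max_{i\le n}\nu_i^2$. Since $\mathbb E\nu^2<\infty$, we have $e_n=o(n)$.

## 3. Performance Comparison of Populations

We first reduce the comparison to the sign of $\Gamma$. We then determine that sign for one server and for memoryless service.

### 3.1. The Averaging Principle

Say that $f$ is of *positive type* if $\Gamma f(\eta;\rho)\ge0$ for every configuration $\eta$ and every compactly supported finite signed measure $\rho$.

**Lemma 1 (Averaging).** *Let $f$ be of positive type and $\alpha\in[0,1]$. Replacing $F_i,F_j$ by $\alpha F_i+(1-\alpha)F_j$ and $(1-\alpha)F_i+\alpha F_j$ does not decrease $f[\mathbf F]$. Moreover, $f[\mathbf F]\le f[\bar{\mathbf F}]$.*

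*Proof.* If $\rho$ has compact support and total mass zero, then
$$f[\rho,\rho,F_3,\dots,F_n]=\mathbb E\,\Gamma f(\delta_{T_3}+\dots+\delta_{T_n};\rho)\ge0 .$$
Mixing $F_1$ and $F_2$ changes $f[\mathbf F]$ by $\alpha(1-\alpha)$ times this quantity, with $\rho=F_1-F_2$. This proves the first claim.

For the second, let $F_i^\tau:=\bar F+e^{-n\tau}(F_i-\bar F)$, so that $\frac{d}{d\tau}F_i^\tau=\sum_j(F_j^\tau-F_i^\tau)$. Differentiating and pairing the terms $(i,j)$ and $(j,i)$ gives
$$\frac d{d\tau}f[\mathbf F^\tau]=\sum_{i<j}f\big[F_i^\tau-F_j^\tau,\;F_i^\tau-F_j^\tau,\;(F_k^\tau)_{k\ne i,j}\big]\ge0 .$$
Now let $\tau\to\infty$. ∎

For the rest of this section, fix $t$ and a nondecreasing convex $\phi$, and let $f(\eta):=\mathbb E\phi(Q(t))$.

### 3.2. A Single Server

**Proposition 1.** *If $s=1$, then $f$ is of positive type.*

*Proof.* List the arrivals up to time $t$ in reverse order of service, $\tau_1\ge\tau_2\ge\cdots$, with service times $\nu_1,\nu_2,\dots$. For $m\ge1$, we have $Q(t)\ge m$ exactly when $\tau_i+\nu_m+\dots+\nu_i>t$ for some $i\ge m$. The sequence $(\nu_m+\dots+\nu_i)_{i\ge m}$ has the law of $(V_{i-m+1})_{i\ge m}$. Hence
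$$\mathbb P(Q(t)\ge m)=\mathbb P\big(i-S(t-\tau_i)\ge m\text{ for some }i\big).$$
It follows that $Q(t)$ has the law of
$$M(\eta):=\max_{u\ge0}Z(u),\qquad Z(u):=\eta[t-u,t]-S(u).$$

Fix a path of $S$ and write $M=M(\eta)$. Let $I$ be the union of the intervals $[t-u,t]$ with $Z(u)=M$. Let $J$ be the union of those with $Z(u)=M-1$, with $I$ removed. These intervals are nested and $Z$ is integer valued, so
$$M(\eta+\delta_x)=M+\mathbf 1_I(x),$$
$$M(\eta+\delta_x+\delta_y)=M+\mathbf 1_I(x)+\mathbf 1_I(y)+\mathbf 1_J(x)\mathbf 1_J(y).$$
Therefore
$$\Gamma f(\eta;\rho)=\mathbb E\Big[\big(\phi(M+2)-2\phi(M+1)+\phi(M)\big)\rho(I)^2+\big(\phi(M+1)-\phi(M)\big)\rho(J)^2\Big],$$
which is nonnegative. ∎

### 3.3. Memoryless Service

**Proposition 2.** *If $G$ is memoryless, then $f$ is of positive type for every $s$.*

*Proof.* First let $G$ be geometric with parameters $h$ and $p$. We observe the queue every $h$ time units, as Crommelin [7] did for constant service times.

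A service consists of stages of length $h$, each of which is the last with probability $p$. A customer in service at time $u$ finishes exactly one stage in $(u,u+h]$. A customer who starts after $u$ finishes none. Given the past and $Q(u)=q$, the number of those $q$ customers who remain at time $u+h$ therefore has the law of
$$\Theta(q):=\varepsilon_1+\dots+\varepsilon_q .$$
Here the $\varepsilon_i$ are independent Bernoulli variables, with mean $1-p$ for $i\le s$ and mean $1$ for $i>s$.

Define $f_0(a_0):=\phi(a_0)$ and
$$f_j(a_0,\dots,a_j):=\mathbb E f_{j-1}\big(\Theta(a_0)+a_1,a_2,\dots,a_j\big).$$
Choose $j$ so that the supports of $\eta$ and $\rho$ lie after $t-jh$. Then $f(\eta)=f_j(0,a_1,\dots,a_j)$, where $a_1,\dots,a_j$ are the arrival counts in the successive cells of length $h$ in $(t-jh,t]$.

It suffices to show that each $f_j$ is nondecreasing and has a positive semidefinite matrix of second forward differences at every point. This holds for $j=0$. Assume it for $j-1$. Monotonicity of $f_j$ is immediate.

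Index the arguments of $f_{j-1}$ by $1,\dots,j$. At the random point $(\Theta(a_0)+a_1,a_2,\dots,a_j)$, let $d\ge0$ be its expected first difference in coordinate $1$, and let $B$ be its expected matrix of second differences. The variables $\varepsilon_{a_0+1}$ and $\varepsilon_{a_0+2}$ are independent of this point, and their means satisfy $r\le r'$. So the second differences $B'$ of $f_j$ are
$$B'_{kl}=B_{kl},\qquad B'_{0l}=rB_{1l}\qquad(k,l\ge1),$$
$$B'_{00}=(r'-r)d+rr'B_{11}\ \ge\ r^2B_{11}.$$
Thus $v^{\top}B'v\ge\tilde v^{\top}B\tilde v\ge0$, where $\tilde v=(rv_0+v_1,v_2,\dots,v_j)$. This completes the induction.

Now let $G$ be exponential. The rounded times $h\lceil\nu_i/h\rceil$ are geometric and converge to $\nu_i$ as $h\downarrow0$. Departure times are continuous in the service times, and almost surely none equals $t$. So the rounded queue length at $t$ converges almost surely to $Q(t)$. Bounded convergence preserves the sign of $\Gamma f$. ∎

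Lemma 1 and the two propositions give the following.

**Theorem 2 (Identical Customers Are Worst).** *Suppose that $s=1$ or $G$ is memoryless. For every population, every $t$ and every nondecreasing convex $\phi$, mixing two customers' laws as in Lemma 1 does not decrease $\mathbb E\phi(Q(t))$, and*
$$\mathbb E_{\mathbf F}\,\phi(Q(t))\le\mathbb E_{\bar{\mathbf F}}\,\phi(Q(t)).$$

**Remark.** The scheduled arrivals with epoch uncertainty of [11, §4.3] form a population in our sense. For one server or memoryless service, Theorem 2 bounds that model by the i.i.d. model with the same average law, at every population size.

## 4. Service Times with Memory

**Theorem 3 (Heterogeneity Can Increase Waiting).** *Let $s\ge2$ and suppose that $G$ is not memoryless. For every sufficiently large $n$ there is a population $\mathbf F$ of size $n$, with smooth compactly supported densities and $F_3=\dots=F_n=\bar F$, such that $C[\mathbf F]>C[\bar{\mathbf F}]$.*

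The construction has two early customers, a batch at time $0$, and a large closing rush at a time $t>0$. Section 4.1 computes the interaction of the early customers. Section 4.2 shows that its effect on the workload at $t$ can be negative. Section 4.3 uses the rush to convert workload into waiting time. We assume $s\ge2$ in these three subsections.

### 4.1. Two Customers Ahead of a Batch

Let $g(\zeta):=\mathbb Ee^{-\zeta\nu}$. For $z>1$, let $\gamma(z)>0$ be the unique real solution of $z\,g(\gamma)=1$. The function $\gamma$ is continuous and strictly increasing. Markov's inequality gives
$$U_u(z):=\sum_{k\ge0}z^k\,\mathbb P(V_k\le u)\le\frac{e^{\beta u}}{1-zg(\beta)},\qquad\beta>\gamma(z). \tag{3}$$

Let $\rho$ be a finite signed measure on $(-\infty,0]$. For $u\ge0$, define
$$D(u):=\int G^c(u-x)\,\rho(dx),\qquad P_u(z):=\mathbb Ez^{S(u)+1},$$
$$H_u(z):=\sum_{k\ge0}z^k\,\mathbb E\big[D(u-V_k);\,V_k\le u\big].$$
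The function $D$ is bounded and right-continuous. The series $H_u$ and $P_u$ are dominated coefficientwise by $\|\rho\|U_u$ and $zU_u$, so they are entire in $z$.

**Proposition 3 (Square Formula).** *Let $c_m(u):=\Gamma L_u(m\delta_0;\rho)$. Then $c_m(u)=0$ for $u<0$. For $u\ge0$ and all $z$,*
$$\sum_{m\ge0}c_m(u)z^m=z\,H_u(z)^2P_u(z)^{s-2}. \tag{4}$$

*Proof.* Place the customers arriving at $x,y\le0$ on servers 1 and 2, ahead of the batch. Neither waits, which proves the first claim.

Give each server its own i.i.d. sequence of service times, which does not change the law of $Q$. Let $N_j(u)$ be the number of batch customers that server $j$ would start in $[0,u]$ if the batch were inexhaustible. The $N_j(u)$ are independent, and the number waiting at time $u$ is $(m-\sum_jN_j(u))_+$.

A server without an early customer has $\mathbb Ez^{N_j(u)}=P_u(z)$. A server whose early customer arrived at $x$ is first free for the batch at time $r=(x+\nu)_+$. Call its generating function $P_u^x(z)$. For $|z|<1$ we have $\sum_m(m-N)_+z^m=z^{N+1}/(1-z)^2$. Hence
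$$\sum_mL_u(m\delta_0+\delta_x+\delta_y)\,z^m=\frac{z}{(1-z)^2}\,P_u^x(z)\,P_u^y(z)\,P_u(z)^{s-2}.$$
Removing an early customer replaces that customer's factor by $P_u$. The second difference therefore replaces $P_u^xP_u^y$ by $(P_u^x-P_u)(P_u^y-P_u)$.

Now $\mathbb Ez^N=(1-z)\sum_kz^k\,\mathbb P(N\le k)$, and $N_j(u)\le k$ exactly when $r+V_k>u$, with $V_k$ independent of $r$. So
$$P_u^x(z)-P_u(z)=(1-z)\sum_kz^k\,\mathbb E\big[G^c(u-V_k-x);\,V_k\le u\big].$$
Integrating in $x$ and $y$ gives (4) for $|z|<1$. The right side is entire, so (4) holds for all $z$. ∎

We pass next to the workload. Consider a customer who arrives at $\tau\le t$ and starts service at $b$. Given $b$, this customer's expected unfinished work at time $t$ is
$$\int_{(t-b)_+}^\infty G^c(v)\,dv=\int_{t-\tau}^\infty G^c(v)\,dv+\int_\tau^{b\wedge t}G^c(t-u)\,du .$$
Summed over customers, the first terms are additive in the configuration and do not contribute to $\Gamma$. The sum of the second terms has expectation $\int_{-\infty}^tG^c(t-u)L_u\,du$. Thus
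$$\Gamma w_t(m\delta_0;\rho)=\int_0^tG^c(t-u)\,c_m(u)\,du. \tag{5}$$
Since $0\le w_t(\eta)\le\eta(\mathbb R)/\mu$, we also have
$$|\Gamma w_t(m\delta_0;\rho)|\le2(m+2)\|\rho\|^2/\mu. \tag{6}$$

### 4.2. The Sign of the Interaction

For $z>1$, define the growth rate
$$\lambda(z):=\inf\Big\{\lambda>0:\int_0^\infty e^{-\lambda u}H_u(z)^2P_u(z)^{s-2}\,du<\infty\Big\}.$$
The next two lemmas are proved in the Appendix. The second is the only place where we use that $G$ has memory.

**Lemma 2 (Growth Rate).** *We have $\lambda(z)\le s\gamma(z)$. The inequality is strict if and only if*
$$\int_0^\infty e^{-2\beta u}H_u(z)^2\,du<\infty\quad\text{for some }\beta\in(0,\gamma(z)). \tag{7}$$
*Moreover, (7) implies $\hat D(\gamma(z))=0$.*

**Lemma 3 (Cancellation).** *If $G$ is not memoryless, there is a finite signed measure $\rho$ on $(-\infty,0]$ for which $D\not\equiv0$ and (7) holds at $z=2$.*

We now let the batch size be Poisson with mean $\theta$, and set
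$$\psi(t,\theta):=\sum_{m\ge0}e^{-\theta}\frac{\theta^m}{m!}\,\Gamma w_t(m\delta_0;\rho).$$

**Proposition 4.** *If $G$ is not memoryless, there are $t,\theta>0$ and a compactly supported $\rho$ on $(-\infty,0]$ with $\psi(t,\theta)<0$.*

*Proof.* Take $\rho$ from Lemma 3. By Lemma 2, $\lambda(2)<s\gamma(2)$. The transform $\hat D$ is analytic in the open right half-plane and is not identically zero, so its zeros are isolated. Lemma 2 then gives $\lambda(z)=s\gamma(z)$ for all $z\ne2$ close to $2$. Hence $\lambda$ is discontinuous at $2$.

Suppose that $\psi\ge0$ on $(0,\infty)^2$. For $\kappa\in(0,1)$ put $z=1/(1-\kappa)$, so that
$$\int_0^\infty e^{\kappa\theta}e^{-\theta}\frac{\theta^m}{m!}\,d\theta=z^{m+1}.$$
For $0\le u\le t$, (4) gives $\sum_m|c_m(u)|z^m\le\|\rho\|^2z^{s-1}U_t(z)^s<\infty$. Fubini's theorem, (4) and (5) therefore yield
$$\int_0^\infty e^{\kappa\theta}\psi(t,\theta)\,d\theta=z^2\int_0^tG^c(t-u)\,H_u(z)^2P_u(z)^{s-2}\,du .$$
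By Tonelli's theorem, for every $\ell>0$,
$$\int_0^\infty\!\!\int_0^\infty e^{\kappa\theta-\ell t}\,\psi(t,\theta)\,d\theta\,dt=z^2\,\widehat{G^c}(\ell)\int_0^\infty e^{-\ell u}H_u(z)^2P_u(z)^{s-2}\,du .$$

Because $\psi\ge0$, Hölder's inequality shows that the pairs $(\kappa,\ell)\in(0,1)\times(0,\infty)$ for which the left side is finite form a convex set. Since $0<\widehat{G^c}(\ell)<\infty$, the lower boundary of this set is $\kappa\mapsto\lambda(1/(1-\kappa))$. This function is convex and finite on $(0,1)$, and hence continuous. That contradicts the discontinuity at $z=2$.

So $\psi(t,\theta)<0$ for some $t,\theta>0$. The bound behind (6) shows that $\psi(t,\theta)$ is continuous in $\rho$ in total variation. We may therefore restrict $\rho$ to a large interval $[-a,0]$. ∎

### 4.3. From Workload to Waiting Time

Work left at time $t$ delays every member of a large batch arriving then. The next lemma, proved in the Appendix, quantifies this.

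**Lemma 4 (Closing Rush).** *Fix $a,t>0$. There are a constant $K$ and numbers $b_n$ such that, for every configuration $\eta$ of $k\le n$ points in $[-a,0]$,*
$$\Big|\,C\big(\eta+(n-k)\delta_t\big)-\frac ns\Big(w_t(\eta)-\frac k\mu\Big)-b_n\Big|\le K(k^2+e_n).$$

*Proof of Theorem 3.* Take $t,\theta,\rho$ from Proposition 4. For $n>\theta$, let
$$F^\circ:=\frac\theta n\,\delta_0+\Big(1-\frac\theta n\Big)\delta_t,\qquad\pi:=\int(\delta_x-\delta_t)\,\rho(dx).$$
Among $n-2$ customers with law $F^\circ$, the number $m_n$ arriving at $0$ is binomial with parameters $n-2$ and $\theta/n$.

Expand the two copies of $\pi$ in $C[\pi,\pi,F^\circ,\dots,F^\circ]$ and apply Lemma 4 to the four resulting terms. The contributions of $b_n$ and $k/\mu$ cancel. Since $\sup_n\mathbb Em_n^2<\infty$,
$$\frac1n\,C[\pi,\pi,F^\circ,\dots,F^\circ]=\frac1s\,\mathbb E\,\Gamma w_t(m_n\delta_0;\rho)+O\Big(\frac{1+e_n}n\Big)\longrightarrow\frac{\psi(t,\theta)}s<0 .$$
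The limit follows from the Poisson convergence of $m_n$, with uniform integrability supplied by (6).

Fix any $n$ large enough that the left side is negative. For $\epsilon\in(0,1)$, put
$$F:=(1-\epsilon)F^\circ+\epsilon\frac{|\pi|}{\|\pi\|},\qquad F_\pm:=F\pm\epsilon\frac{\pi}{\|\pi\|}.$$
These are probability laws, because $\pi$ has total mass zero. By multilinearity, $C[\pi,\pi,F,\dots,F]<0$ for small $\epsilon$. The population $\mathbf F=(F_+,F_-,F,\dots,F)$ has average law $F$, and
$$C[\mathbf F]-C[\bar{\mathbf F}]=-\frac{\epsilon^2}{\|\pi\|^2}\,C[\pi,\pi,F,\dots,F]>0 .$$

It remains to smooth the laws. When service times are assigned in order of arrival, the total wait is continuous in the arrival times and is at most $nV_n$. So $C(\delta_{x_1}+\dots+\delta_{x_n})$ is bounded and continuous. Convolving every $F_i$ with the same sufficiently narrow smooth compactly supported density commutes with averaging and preserves the strict inequality. ∎

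This completes the proof of Theorem 1.

**Remark.** The second derivative of $F\mapsto C[F,\dots,F]$ in a direction $\pi$ is $n(n-1)\,C[\pi,\pi,F,\dots,F]$. Our proofs therefore also show that mean waiting in the i.i.d. model is convex in the arrival law, for every $n$, if and only if $s=1$ or $G$ is memoryless.

### 4.4. Why the Diffusion Limit Does Not See the Failure

**Theorem 4 (Size of the Excess).** *For all $s$ and $G$ as in Section 2 and every population of size $n$,*
$$\frac{C[\mathbf F]-C[\bar{\mathbf F}]}{n}\le(s-1)\,\mu\,\mathbb E\Big[\nu_1\max_{i\le n}\nu_i\Big].$$
*The right side is $o(\sqrt n)$. It is at most $(s-1)b$ if $\nu\le b$ almost surely.*

*Proof.* We use the standard comparison with one server of speed $s$. Let $W^1$ be its workload under the same input, and let $\nu^*:=\max_{i\le n}\nu_i$.

The difference $W-W^1$ is continuous. It is nondecreasing while $W^1>0$, and so it is nonnegative. It is nonincreasing while all $s$ servers are busy, and at all other times $W\le(s-1)\nu^*$. Hence $0\le W-W^1\le(s-1)\nu^*$. The difference vanishes when the $s$-server system is empty, and that system is nonempty for a total time of at most $V_n$. Thus
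$$\int W^1\le\int W\le\int W^1+(s-1)\nu^*V_n .$$

Apply Theorem 2, (1) and (2) to a single server with service times $\nu_i/s$. This gives $\mathbb E_{\mathbf F}\int W^1\le\mathbb E_{\bar{\mathbf F}}\int W^1$. Consequently
$$\mathbb E_{\mathbf F}\int W-\mathbb E_{\bar{\mathbf F}}\int W\le(s-1)\,n\,\mathbb E[\nu_1\nu^*],$$
and (2) gives the stated bound. Finally, $\mathbb E[\nu_1\nu^*]\le(e_n\mathbb E\nu^2)^{1/2}=o(\sqrt n)$, and $\mathbb E[\nu_1\nu^*]\le b/\mu$ if $\nu\le b$. ∎

**Remark.** Population acceleration [11] divides all service times by $n$. The bound on the excess mean wait then becomes $o(n^{-1/2})$, while the diffusion scale for waiting times is $n^{-1/2}$. To that order, the i.i.d. model is conservative for every $s$ and $G$, uniformly over populations.

## 5. Conclusions and Future Work

For first-come-first-served queues with i.i.d. positive service times of finite variance, replacing a population of independent customers by its i.i.d. counterpart is always conservative exactly when there is one server or service is memoryless. In all other cases it can understate the mean wait, although only by an amount below the diffusion scale.

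Three questions remain open. First, our counterexamples are small perturbations of an i.i.d. population, and we do not know whether the order of the bound in Theorem 4 is attained. Second, Proposition 4 is proved by contradiction and gives no bound on the smallest population for which the comparison fails. Third, the laws $F_i$ in our examples are not constructed as translates of one law. The comparison may therefore hold for more service laws within the scheduled arrivals model.

## Appendix. Proofs of Lemmas

### A.1. Proof of Lemma 2

Write $\gamma=\gamma(z)$. By (3), both $|H_u(z)|$ and $P_u(z)$ are $O(e^{\beta'u})$ for every $\beta'>\gamma$. This gives $\lambda(z)\le s\gamma$. If (7) holds, it gives $\lambda(z)\le2\beta+(s-2)\gamma<s\gamma$.

For the converse, note that $z^ke^{-\gamma V_k}$ is the likelihood ratio of a law under which the $\nu_i$ are again i.i.d. and positive. The stopping time $N=S(u)+1$ is finite under both laws, so $\mathbb E[z^Ne^{-\gamma V_N}]=1$. Since $V_N>u$, we obtain $P_u(z)\ge e^{\gamma u}$.

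If $\lambda(z)<s\gamma$, choose $\ell$ with $\max\{\lambda(z),(s-2)\gamma\}<\ell<s\gamma$. Then (7) holds with $2\beta=\ell-(s-2)\gamma$.

Finally, summing the series for $H_u(z)$ shows that its Laplace transform in $u$ satisfies
$$(1-zg(\zeta))\,\hat H(\zeta)=\hat D(\zeta),\qquad\operatorname{Re}\zeta>\gamma. \tag{8}$$
Under (7), $\hat H$ is analytic for $\operatorname{Re}\zeta>\beta$, and (8) extends to that half-plane. Taking $\zeta=\gamma$ gives $\hat D(\gamma)=0$. ∎

### A.2. Proof of Lemma 3

Write $\gamma=\gamma(2)$ and $H_u=H_u(2)$. We distinguish three cases according to the roots of $2g(\zeta)=1$. The link between such roots and exponential rates in renewal theory is classical [21].

**Case 1: $G$ is arithmetic.** Rescale time so that $\nu$ is integer valued with span $1$. On $[0,\infty)$, the function $G^c(1+\cdot)$ is not a multiple of $G^c$. Otherwise $G^c(k)=G^c(1)^k$ for all $k$, and $G$ would be memoryless. So some combination $\rho$ of $\delta_0$ and $\delta_{-1}$ has $D\not\equiv0$ and $\hat D(\gamma)=0$.

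Both $D$ and $H$ are constant on each interval $[k,k+1)$. For small $|\xi|$,
$$\sum_{k\ge0}H_k\,\xi^k=\frac{\sum_{k\ge0}D(k)\,\xi^k}{1-2\,\mathbb E\xi^\nu}.$$
The numerator and denominator are analytic in the unit disc. Because the span is $1$, the only zero of the denominator in $|\xi|\le e^{-\gamma}$ is the simple zero $e^{-\gamma}$. The numerator vanishes there, since $\hat D(\gamma)=0$. The radius of convergence therefore exceeds $e^{-\gamma}$, which gives (7).

**Case 2: $2g(\zeta)=1$ has a root with $0<\operatorname{Re}\zeta<\gamma$.** Consider the finite complex measure $2(\delta_0(dx)-\zeta e^{\zeta x}dx)$ on $(-\infty,0]$. For this measure,
$$D(u)=2\,\mathbb E\big[e^{\zeta(u-\nu)};\nu>u\big]=e^{\zeta u}-2\,\mathbb E\big[e^{\zeta(u-\nu)};\nu\le u\big].$$
The $k$th term of $H_u$ is then $y_k-y_{k+1}$, where $y_k:=2^k\,\mathbb E[e^{\zeta(u-V_k)};V_k\le u]$. By (3), $y_k\to0$. The series telescopes to $H_u=e^{\zeta u}$.

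Let $\rho$ be the real part of this measure. Then $D(0)=1$ and $H_u=\operatorname{Re}e^{\zeta u}$. So (7) holds for any $\beta\in(\operatorname{Re}\zeta,\gamma)$.

**Case 3: $G$ is not arithmetic and there is no such root.** There is no root with $\operatorname{Re}\zeta>\gamma$, because $|g(\zeta)|\le g(\operatorname{Re}\zeta)$. A root $\gamma+i\omega$ with $\omega\ne0$ would force $\omega\nu\in2\pi\mathbb Z$ almost surely. So $\gamma$ is the only root in the open right half-plane. It is simple, since $g'(\gamma)<0$.

We claim that for some $\beta\in(\gamma/2,\gamma)$, the function $|1-2g|$ is bounded away from zero on
$$\{\operatorname{Re}\zeta>\beta,\ |\zeta-\gamma|\ge\gamma/2\}.$$
Suppose not. Then there are points $\zeta_j=\alpha_j+i\omega_j$ with $\liminf\alpha_j\ge\gamma$, $|\zeta_j-\gamma|\ge\gamma/2$ and $2g(\zeta_j)\to1$. The bound $|g(\zeta_j)|\le g(\alpha_j)$ forces $\alpha_j\to\gamma$, and so $\liminf|\omega_j|\ge\gamma/2$.

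Since $|g'|\le1/\mu$, we also have $2g(\gamma+i\omega_j)\to1$. Taking real parts gives
$$\mathbb E\big[e^{-\gamma\nu}(1-\cos\omega_j\nu)\big]\to0 .$$
Hence $e^{-i\omega_j\nu}\to1$ in probability, and $g(\cdot+i\omega_j)\to g$ uniformly on the right half-plane. By Hurwitz's theorem, for large $j$ there is a root within $\gamma/4$ of $\gamma+i\omega_j$. This root has positive real part and differs from $\gamma$, a contradiction. The claim follows.

Because $G$ is not exponential, there is $a>0$ such that $G^c(a+\cdot)$ is not a multiple of $G^c$. Otherwise $G^c(a+u)=G^c(a)G^c(u)$ for all $a,u\ge0$. Choose a combination $\rho$ of $\delta_0$ and $\delta_{-a}$ with $D\not\equiv0$ and $\hat D(\gamma)=0$.

The function $R:=\hat D/(1-2g)$ is then analytic in the open right half-plane. It is bounded on the disc $|\zeta-\gamma|\le\gamma/2$. By the claim, $|R|$ is at most a constant times $|\hat D|$ on the rest of $\{\operatorname{Re}\zeta>\beta\}$. Since $D$ is bounded, Plancherel's theorem gives
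$$\sup_{\alpha>\beta}\int_{\mathbb R}|R(\alpha+i\omega)|^2\,d\omega<\infty .$$
By the Paley–Wiener theorem [18, Theorem 19.2], an analytic function with this property is the Laplace transform of a function $H^*$ with $e^{-\beta u}H^*(u)\in L^2(0,\infty)$. By (8) and the uniqueness of Laplace transforms, $H^*=H$ almost everywhere. This proves (7). ∎

### A.3. Proof of Lemma 4

We evaluate the left side of (2) for the arrivals $\eta+(n-k)\delta_t$. Implied constants depend only on $s,G,a,t$.

Before time $t$ only the customers of $\eta$ are present, so $\mathbb E\int_{-a}^tW\le(t+a)k/\mu$.

After time $t$ there are no arrivals. While positive, $W$ decreases at a rate between $1$ and $s$. The rate equals $s$ whenever $W>(s-1)\nu^*$, where $\nu^*=\max_{i\le n}\nu_i$. Changing variables from time to workload gives
$$0\le\int_t^\infty W(u)\,du-\frac{W(t)^2}{2s}\le\frac{(s\nu^*)^2}{2}.$$

Now $W(t)=X+Y$, where $X$ is the unfinished work of $\eta$ and $Y$ is an independent sum of $n-k$ service times. We have $\mathbb EX=w_t(\eta)\le k/\mu$ and $\mathbb EX^2\le k^2\mathbb E\nu^2$. Therefore
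$$\mathbb EW(t)^2=\frac{2n}{\mu}\Big(w_t(\eta)-\frac k\mu\Big)+\frac{n^2}{\mu^2}+n\operatorname{Var}\nu+O(k^2).$$
Substituting these estimates into (2) proves the lemma, with
$$b_n=\frac{\mu}{2s}\Big(\frac{n^2}{\mu^2}+n\operatorname{Var}\nu\Big)-\frac{\mu n}{2}\,\mathbb E\nu^2 .\qquad∎$$
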